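# Infinite Divisibility of the Scalar Jensen-Tsallis Kernel, and Tsallis Kernels on Measures up to Index Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—The weighted Jensen-Tsallis kernel of Martins, Aguiar and Figueiredo integrates the scalar kernel $(x+y)^q h_q(x,y)$ along two densities, where $h_q(x,y)$ is the Tsallis entropy of $(x,y)/(x+y)$. It is known to be positive definite (p.d.) for $0\le q\le2$. We prove that, in this range, the scalar kernel is infinitely divisible: all its positive powers are p.d. The same holds for $(x+y)^2h_q(x,y)$ when $2\le q\le3$. For $q\ge0$, $s>0$ and real $r,b$, we then show that the kernel $(\omega_1+\omega_2)^{-b}\int(f_1+f_2)^r h_q(f_1,f_2)^s$, between measures with densities $f_i$ and masses $\omega_i$, is p.d. on every measure space if and only if $q\le3$, $r\le s\min\{q,2\}$ and $b\ge0$. When $(f_1+f_2)^r$ is replaced by any positive, polynomially bounded $C^1$ function of $f_1+f_2$, we find all valid choices for $q\le2$ and show that there are none for $q>3$.

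**Index Terms**—Positive definite kernels, infinite divisibility, Tsallis entropy, Jensen-Shannon divergence, Hilbertian metrics.

## I. INTRODUCTION

Kernel machines [1] can be applied to histograms and other measures once a positive definite (p.d.) kernel between measures is available. Information theory supplies several. The Jensen-Shannon divergence is a squared Hilbertian metric, as are certain differences of power means [2], [3], and the Shannon entropy generates semigroup kernels on measures [4].

Martins, Aguiar and Figueiredo [5] (see also [6]) carried this construction over to the Tsallis entropy of index $q$. Their main result is that the weighted Jensen-Tsallis kernel $\tilde\varphi_q$ is p.d. for $q\in[0,2]$, and that its normalized version $\varphi_q$ is p.d. for $q\in[0,1]$. Both kernels belong to the family

$$\Phi(\mu_1,\mu_2)=(\omega_1+\omega_2)^{-b}\int (f_1+f_2)^r\,h_q(f_1,f_2)^s\,d\nu . \tag{1}$$

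Here $f_i$ and $\omega_i$ are the density and the mass of $\mu_i$, and $h_q(f_1,f_2)$ is the Tsallis entropy of the posterior distribution of the label $i$. The kernel $\tilde\varphi_q$ has $(r,s,b)=(q,1,0)$, and $\varphi_q$ has $(r,s,b)=(q,1,q)$.

The bound $q\le2$ recurs in later work. Briët and Harremoës [7] showed that the Jensen-Tsallis divergence is a squared Hilbertian metric for $0<q\le2$, and gave counterexamples for $2<q<3$ and $q>7/2$. Ghoshdastidar, Adsul and Dukkipati [8] extended the kernels to Euclidean data and to several arguments. Bhatia and Jain [9] proved that $(x+y)^{x+y}$ is infinitely divisible; this concerns the exponential of the Shannon integrand in (1), whereas we study the integrand itself. For matrix arguments, the Hilbertian property already fails at $q=1$ [10].

This paper determines when (1) is p.d. on every measure space. Its contributions are the following.

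- The scalar kernel $(x+y)^{\min\{q,2\}}h_q(x,y)$ is infinitely divisible for $0\le q\le3$ (Prop. 5).
- For $q\ge0$ and $s>0$, the kernel (1) is p.d. on every measure space if and only if
$$q\le3,\qquad r\le s\min\{q,2\},\qquad b\ge0$$
(Prop. 9). For $q\le2$ and for $q>3$, the classification extends from the powers $(f_1+f_2)^r$ to all positive, polynomially bounded $C^1$ functions of $f_1+f_2$.
- For $q>0$ and at least two letters, the mean Tsallis relative entropy of two distributions to their midpoint is a squared Hilbertian metric exactly when $1\le q\le3$ (Cor. 13).

The positive cases with $q\le2$ and integer $s$ follow from [5] by taking products of kernels, and those with $q\in\{0,2,3\}$ are elementary. To our knowledge, the other positive cases and the general converse are new.

We reduce homogeneous kernels to Fourier transforms of hyperbolic functions, as is customary for matrices of means [11]. We also use an observation of Ma [12], generalized by Porcu and Schilling [13], on products of variograms. The converse uses the analytic continuation of feature maps, an idea that goes back to Calabi [14].

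## II. KERNELS AND TSALLIS ENTROPIES

### A. Positive and negative definite kernels

A real symmetric kernel $k$ is *p.d.* if $\sum_{i,j}c_ic_jk(x_i,x_j)\ge0$ for all finite families of points and real coefficients. It is *negative definite* (n.d.) if these sums are nonpositive whenever $\sum_ic_i=0$. A positive kernel $k$ is *infinitely divisible* if $k^s$ is p.d. for every $s>0$. An even function on $\mathbb R$ is called p.d. or n.d. if its value at $x-y$ is such a kernel.

The p.d. kernels and the n.d. kernels form convex cones, closed under pointwise limits and integration. Products of p.d. kernels are p.d. A continuous integrable p.d. function has a nonnegative Fourier transform. We also use the following facts, from [15, Ch. 3] and [16, Ch. VI].

- **(F1)** Fix a point $x_0$. A symmetric $\psi$ is n.d. if and only if $\psi(x,x_0)+\psi(x_0,y)-\psi(x,y)-\psi(x_0,x_0)$ is p.d., and if and only if $e^{-s\psi}$ is p.d. for all $s>0$.
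- **(F2)** If $\psi\ge0$ is n.d., then $1/(1+\psi)$ is p.d. A symmetric $\psi$ vanishing on the diagonal is n.d. if and only if it is the squared distance between images of points in a Hilbert space.
- **(F3)** For $v$ continuous on $(0,\infty)$, the kernel $v(x+y)$ is p.d. if and only if $v(u)=\int_{\mathbb R}e^{-\lambda u}\,d\sigma(\lambda)$ for a positive measure $\sigma$.

If $v$ grows at most polynomially at infinity, the measure in (F3) is carried by $[0,\infty)$, that is, $v$ is *completely monotone*. In particular, $(x+y)^r$ is p.d. exactly when $r\le0$.

### B. Tsallis kernels

The Tsallis entropy of a probability vector is $S_q(p)=(1-\sum_ip_i^q)/(q-1)$, with the Shannon entropy at $q=1$. Throughout, $q\ge0$ and $q_*:=\min\{q,2\}$. Formulas at $q=1$ are understood as limits.

**Definition 1 (Scalar Jensen-Tsallis kernel):** For $x,y>0$, let

$$h_q(x,y):=S_q\Big(\frac{x}{x+y},\frac{y}{x+y}\Big),\qquad K_q(x,y):=(x+y)^qh_q(x,y)=\frac{(x+y)^q-x^q-y^q}{q-1}. \tag{2}$$

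Both functions are positive and continuous in $q$.

**Definition 2 (Generalized Tsallis kernels):** A *weight* is a positive $C^1$ function $w$ on $(0,\infty)$ such that $w(u)\le C(u^N+u^{-N})$ for some $C,N$. Given a weight $w$ and $s>0$, let

$$\kappa(x,y):=w(x+y)\,h_q(x,y)^s$$

for $x,y>0$, and let $\kappa(x,y):=0$ if $xy=0$. Given $b\in\mathbb R$ and a $\sigma$-finite measure space $(\mathcal X,\nu)$, let

$$\Phi(\mu_1,\mu_2):=(\omega_1+\omega_2)^{-b}\int\kappa(f_1,f_2)\,d\nu. \tag{3}$$

The arguments are measures $\mu_i=f_i\nu$ with mass $\omega_i\in(0,\infty)$ and $\int\kappa(f_i,f_i)\,d\nu<\infty$.

The weight $w(u)=u^r$ gives (1). To compare with [5], put $\eta_i=\omega_i/(\omega_1+\omega_2)$ and $p_i=f_i/\omega_i$. The kernels defined there are

$$\varphi_q=S_q(\eta)-S_q(\eta_1p_1+\eta_2p_2)+\eta_1^qS_q(p_1)+\eta_2^qS_q(p_2),\qquad \tilde\varphi_q=(\omega_1+\omega_2)^q\varphi_q,$$

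where the entropies of densities are integrals. Expanding them gives $\tilde\varphi_q=\int K_q(f_1,f_2)\,d\nu$.

## III. INFINITE DIVISIBILITY

In Subsections A and B, we fix $q\in(0,3)\setminus\{1,2\}$ and put $\alpha=\pi q/2$. The constant

$$c_q:=-\frac{2\cos(\pi q/2)}{q-1}$$

is positive on all of $(0,3)$, with $c_1=\pi$.

### A. The scalar kernel on a strip

By homogeneity, $K_q(x,y)=(xy)^{q/2}F(\log x-\log y)$, where

$$F(t):=\frac{(2\cosh(t/2))^q-2\cosh(qt/2)}{q-1}. \tag{4}$$

On the strip $|\operatorname{Im}t|\le\pi$ we have $\operatorname{Re}\cosh(t/2)\ge0$. With the principal power, $F$ is therefore continuous on the strip and holomorphic inside it. It is even, and $F(\bar t)=\overline{F(t)}$.

For $u\ge0$, define

$$L(u):=\log\big(e^{qu}-(e^u-1)^q\big),\qquad a(u):=\arctan\big(\tan\alpha\,\tanh(L(u)/2)\big), \tag{5}$$

and extend $a$ to an odd function. We have $L(0)=0$, and $(e^L)'=qe^u\big(e^{(q-1)u}-(e^u-1)^{q-1}\big)$ has the sign of $q-1$. Thus $a$ is bounded, continuous, monotone, and $C^1$ away from $0$. It follows that $a$ is absolutely continuous, with $a'$ even and integrable.

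**Proposition 3:** The real part of $F$ is positive on the closed strip. On the real line,

$$(\log F)''=P*a',\qquad\text{where } P(u):=\frac1{4\pi\cosh^2(u/2)}. \tag{6}$$

*Proof:* For $u\ge0$,

$$(q-1)F(u+i\pi)=e^{i\alpha}(2\sinh(u/2))^q-e^{i\alpha+qu/2}-e^{-i\alpha-qu/2}=-e^{-qu/2}\big(e^{L+i\alpha}+e^{-i\alpha}\big).$$

Hence

$$F(u+i\pi)=c_q\,e^{(L-qu)/2}\big(\cosh(L/2)+i\tan\alpha\,\sinh(L/2)\big). \tag{7}$$

By the symmetries of $F$, its real part is positive on both boundary lines.

For $\operatorname{Re}t>0$ we have $(q-1)F(t)=e^{qt/2}\big((1+e^{-t})^q-1-e^{-qt}\big)$. As $\operatorname{Re}t\to\infty$, uniformly in the strip, this gives $F(t)=Ce^{\lambda t}(1+o(1))$ with $C>0$. Here $\lambda=-q/2$ if $q<1$, and $\lambda=q/2-1$ if $q>1$. In both cases $|\lambda|<1/2$, so $\operatorname{Re}F>0$ when $|\operatorname{Re}t|$ is large. The minimum principle on long rectangles proves the first claim.

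Consequently, $A:=\operatorname{Im}\log F$ is bounded, harmonic in the strip, and continuous up to its boundary. It vanishes on $\mathbb R$, and $A(u+i\pi)=a(u)$ by (7) and symmetry. The Poisson formula for the strip $0<v<\pi$ gives

$$A(u+iv)=\frac1{2\pi}\int_{\mathbb R}\frac{\sin v}{\cosh(u-\tau)+\cos v}\,a(\tau)\,d\tau .$$

Divide by $v$ and let $v\to0$. By the Cauchy-Riemann equations, $(\log F)'=P*a$ on $\mathbb R$. Differentiating gives (6). ∎

### B. The Fourier transform of the boundary phase

**Proposition 4:** For every real $\xi$,

$$M(\xi):=\pi(q-q_*)-\int_{\mathbb R}a'(u)\cos(\xi u)\,du\ \ge\ 0 .$$

*Proof:* If $2<q<3$, then $|a|\le\alpha-\pi=\pi(q-2)/2$. Since $a$ is monotone, $\int|a'|\le\pi(q-2)$, which proves the claim.

Now let $q<2$, and put $\ell=|L|$. Differentiating (5) gives, for $u\neq0$,

$$-a'(u)=\frac{|\sin\pi q|}{2}\cdot\frac{\ell'(|u|)}{\cosh\ell(|u|)+\cos\pi q}. \tag{8}$$

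We show in three steps that this function has a nonnegative Fourier transform.

*Step 1: there are summable $\beta_n\ge0$ such that*

$$\ell(u)=|q-1|\,u+\sum_{n\ge1}\beta_n(1-e^{-nu}). \tag{9}$$

Write $L(u)=(q-1)u+\log q+\log g(e^{-u})$, where

$$g(z):=\frac{1-(1-z)^q}{qz}=\sum_{n\ge0}g_nz^n,\qquad g_0=1,\qquad \frac{g_{n+1}}{g_n}=\frac{n+1-q}{n+2}.$$

If $1<q<2$, then $g_n<0$ for all $n\ge1$, so $W:=1-g$ has nonnegative coefficients.

If $q<1$, the $g_n$ are positive and the ratios $g_{n+1}/g_n$ increase. Kaluza's theorem [17] states that, for such a sequence with $g_0=1$, the series $W:=1-1/g$ has nonnegative coefficients. They are bounded by the $g_n$, since $g=1+Wg$, so this series converges for $|z|<1$.

In both cases $W(0)=0$ and $0\le W<1$ on $[0,1)$. Thus $-\log(1-W)=\sum_kW^k/k=\sum_{n\geq1}\beta_nz^n$ with $\beta_n\ge0$. This series equals $-\log g$ if $q>1$, and $\log g$ if $q<1$. Letting $z\to1$ and using $g(1)=1/q$ gives $\sum_n\beta_n=|\log q|$. Equation (9) follows.

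*Step 2: the function $\ell(|u|)^2$ is n.d.* This is an instance of [12], [13], and can be checked directly. Put $e_\lambda(u)=1-e^{-\lambda|u|}$. For $\lambda,\rho>0$, the function $1-e_\lambda e_\rho$ has Fourier transform

$$\frac{2\lambda}{\lambda^2+\xi^2}+\frac{2\rho}{\rho^2+\xi^2}-\frac{2(\lambda+\rho)}{(\lambda+\rho)^2+\xi^2}\ \ge\ 0 .$$

Hence $e_\lambda e_\rho$ is n.d. Since $|u|=\lim_{\lambda\to0}e_\lambda(u)/\lambda$, equation (9) makes $\ell(|u|)^2$ a pointwise limit of nonnegative combinations of such products.

*Step 3: factorization.* The Hadamard factorization of the denominator in (8) is

$$\cosh z+\cos\pi q=(1+\cos\pi q)\prod_{n\in\mathbb Z}\Big(1+\frac{z^2}{\pi^2(2n+1-q)^2}\Big).$$

At $z=\ell(|u|)$, the reciprocal of each factor is p.d., by Step 2 and (F2). Therefore $Q(u):=1/(\cosh\ell(|u|)+\cos\pi q)$ is p.d. The functions

$$\frac{|\sin\pi q|}2\Big(|q-1|+\sum_{n\le N}n\beta_ne^{-n|u|}\Big)Q(u)$$

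are then nonnegative, continuous and p.d. By (8) and (9), they increase almost everywhere to the integrable function $-a'$. Their Fourier transforms are nonnegative, and converge to $M$ by dominated convergence. ∎

### C. A Lévy-Khinchin representation

**Proposition 5 (Infinite divisibility):** For $0\le q\le3$, the kernel $(x+y)^{q_*}h_q(x,y)$ is infinitely divisible on $(0,\infty)$. In particular, $K_q$ is infinitely divisible for $0\le q\le2$.

*Proof:* By continuity in $q$, we may assume that $q$ is not an integer. The kernel equals $(xy)^{q_*/2}G(\log x-\log y)$, where $G(t):=F(t)(2\cosh(t/2))^{q_*-q}$. Since $(\log\cosh(t/2))''=\pi P(t)$, Prop. 3 gives

$$-(\log G)''=\pi(q-q_*)P-P*a'.$$

The Fourier transform of $P$ is $\xi/\sinh\pi\xi$. The right-hand side therefore has the integrable transform $M(\xi)\,\xi/\sinh\pi\xi$. Invert the transform and integrate twice, using that $G$ is even:

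$$\log G(0)-\log G(t)=\frac1{2\pi}\int_{\mathbb R}(1-\cos t\xi)\,\frac{M(\xi)}{\xi\sinh\pi\xi}\,d\xi . \tag{10}$$

Each function $t\mapsto1-\cos t\xi$ is n.d., and $M\ge0$ by Prop. 4. Thus $-\log G$ is n.d., and $G^s$ is p.d. for all $s>0$ by (F1). ∎

## IV. OBSTRUCTIONS TO POSITIVE DEFINITENESS

### A. Complex arguments

The necessary conditions come from evaluating kernels at conjugate complex points. The next statement, a form of Calabi's continuation argument [14], justifies this.

**Proposition 6:** Let $U=\{z\ne0:|\arg z|<\theta_0\}$, with $0<\theta_0\le\pi/2$. Let $k$ be holomorphic on an open subset of $\mathbb C^2$ that contains $(z,\bar z)$ for all $z\in U$. Suppose that $k$ is a p.d. kernel on a real interval around $1$. Then there is a holomorphic map $\Psi$ from $U$ to a Hilbert space such that

$$\langle\Psi(z),\Psi(z')\rangle=k(z,\overline{z'}) \tag{11}$$

on a neighborhood of the diagonal of $U\times U$.

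*Proof:* The Taylor coefficients $k_{mn}$ of $k$ at $(1,1)$ are limits of divided differences in each variable, so they form a positive semidefinite array. Write $k_{mn}=\langle v_m,v_n\rangle$. By Cauchy's estimates, $\Psi(z)=\sum_nv_n(z-1)^n$ converges near $1$, and it satisfies (11) there.

Suppose that a germ of $\Psi$ at $z_0\in U$ satisfies (11), and that $k$ is holomorphic on the bidisc of radius $\rho$ about $(z_0,\bar z_0)$. The squared norm of the $n$th Taylor coefficient of the germ is the $(n,n)$ coefficient of $k$ at that point. By Cauchy's estimates, the germ converges on $|z-z_0|<\rho$, and (11) holds on that disc. The radius $\rho$ can be bounded below on compact subsets of $U$. Hence $\Psi$ continues along every path in $U$, and the monodromy theorem completes the proof. ∎

With principal branches, $h_q(z,z')$ is holomorphic for $\operatorname{Re}z,\operatorname{Re}z'>0$. Thus $h_q^s$ is holomorphic on

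$$\mathcal O:=\{(z,z'):\operatorname{Re}z>0,\ \operatorname{Re}z'>0,\ \operatorname{Re}h_q(z,z')>0\}.$$

At conjugate points, $h_q(z,\bar z)=H(\arg z)$, where $H$ is the even function

$$H(\theta):=\frac{1-2(2\cos\theta)^{-q}\cos q\theta}{q-1},\qquad|\theta|<\pi/2 .$$

**Proposition 7:** If $0<q\le3$, then $H>0$, and $H(\theta)\to\infty$ as $\theta\to\pi/2$. If $q>3$, then $H$ has a zero in $(0,\pi/2)$.

*Proof:* We have $H(0)>0$ and

$$H'(\theta)=\frac{2^{1-q}\,q}{\cos^{q+1}\theta}\cdot\frac{\sin((q-1)\theta)}{q-1}.$$

For $0<q\le3$, this derivative is positive on $(0,\pi/2)$ and is not integrable at $\pi/2$. This proves the first claim.

For $q>3$, the function $H$ has the sign of $D(\theta):=(2\cos\theta)^q-2\cos q\theta$. There are three cases.

- If $q\in(3,5)\cup(7,9)$, then $D(\pi/2)<0$.
- If $q\in[5,7]$, then $D(\pi/3)=1-2\cos(q\pi/3)\le0$.
- If $q\ge9$, the interval $[q/6,q/4)$ contains an integer $j$. Then $\theta=2\pi j/q$ lies in $[\pi/3,\pi/2)$, and $D(\theta)\le-1$.

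In each case $D$ vanishes somewhere in $(0,\pi/2)$. ∎

### B. Necessary conditions for the scalar kernel

**Proposition 8:** Suppose that the kernel $\kappa$ of Def. 2 is p.d. on $(0,\infty)$. Then:

1. $q\le3$;
2. if $q\le2$, then $u^{-sq}w(u)$ is completely monotone;
3. if $w(u)=u^r$, then $r\le sq_*$.

*Proof:* For $q=0$ we have $h_0=1$, and the claims follow from (F3). Assume $q>0$.

We first smooth the weight. Let $\gamma_\delta$ be the centered Gaussian density of variance $\delta$, and put

$$w_\delta(u):=\int_{\mathbb R}w(e^\tau)\,\gamma_\delta(\tau-\log u)\,d\tau .$$

By the growth bound, $w_\delta$ is holomorphic for $\operatorname{Re}u>0$. On $(0,\infty)$ it is positive, and it tends pointwise to $w$ as $\delta\to0$. Since $h_q$ is invariant under dilations,

$$\kappa_\delta(x,y):=w_\delta(x+y)h_q(x,y)^s=\int_{\mathbb R}\kappa(e^\tau x,e^\tau y)\,\gamma_\delta(\tau)\,d\tau .$$

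This kernel is p.d. and extends holomorphically to $\mathcal O$.

1) Suppose that $q>3$, and let $\theta_0<\pi/2$ be the first positive zero of $H$. Prop. 6 gives a holomorphic $\Psi$ on $|\arg z|<\theta_0$ with

$$\|\Psi(z)\|^2=w_\delta(2\operatorname{Re}z)\,H(\arg z)^s .$$

Every scalar function $\langle\Psi(z),v\rangle$ then tends to zero at each point of the open ray $\arg z=\theta_0$. By Schwarz reflection and the identity theorem, it vanishes identically. This contradicts $\|\Psi(1)\|>0$.

2) Let $q\le2$. By Prop. 7, we can apply Prop. 6 to $\kappa_\delta$ with $\theta_0=\pi/2$. Let $I\subset(0,\infty)$ be a compact interval. From (2), uniformly for $x,y\in I$,

$$T^{-q}h_q(x+iT,\,y-iT)\longrightarrow c_q(x+y)^{-q}\qquad(T\to\infty).$$

For $q=1$, this uses $(x+iT)\log(x+iT)+(y-iT)\log(y-iT)=-\pi T+O(\log T)$.

For large $T$, all the points $(x+iT,y-iT)$ thus lie in $\mathcal O$. The functions $\kappa_\delta(x+iT,y-iT)$ and $\langle\Psi(x+iT),\Psi(y+iT)\rangle$ are real analytic on $I\times I$ and agree near the diagonal, so they coincide. The first therefore has positive semidefinite Gram matrices. Dividing by $T^{sq}$ and letting $T\to\infty$ shows that $(x+y)^{-sq}w_\delta(x+y)$ is p.d. Now let $\delta\to0$ and use (F3).

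3) For $q\le2$, this follows from part 2. For $q>2$, we have $\kappa(x,1)\sim(qx/(q-1))^s$ as $x\to0$. The Cauchy-Schwarz inequality gives $\kappa(x,1)\le\kappa(1,1)\,x^{r/2}$. Hence $r\le2s$. ∎

## V. TSALLIS KERNELS ON MEASURES

### A. The range of positive definiteness

The preceding two sections combine to give the classification.

**Proposition 9 (Main result):** Let $q\ge0$, $s>0$, $b\in\mathbb R$, and let $w$ be a weight. Consider the condition

$$q\le3,\qquad b\ge0,\qquad u^{-sq_*}w(u)\ \text{is completely monotone}. \tag{12}$$

1. If (12) holds, then $\Phi$ is finite and p.d. on every measure space.
2. If $\Phi$ is p.d. on every two-point measure space, then $q\le3$. If, in addition, $q\le2$ or $w(u)=u^r$, then all of (12) holds.

In particular, (1) is p.d. on every measure space if and only if $q\le3$, $r\le s\min\{q,2\}$ and $b\ge0$.

*Proof:* 1) Write

$$\kappa(x,y)=\big[(x+y)^{-sq_*}w(x+y)\big]\,\big[(x+y)^{q_*}h_q(x,y)\big]^s .$$

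The two factors are p.d. by (F3) and Prop. 5. Extension by zero preserves this property, so $\kappa$ is p.d. on $[0,\infty)$. In particular $0\le2\kappa(x,y)\le\kappa(x,x)+\kappa(y,y)$, so the integral in (3) is finite. It is p.d., and so is the factor $(\omega_1+\omega_2)^{-b}$.

2) Give the two points $\nu$-masses $\varepsilon$ and $1$. For $0\le x<1/\varepsilon$, consider the probability density $p_x=(x,1-\varepsilon x)$. Then

$$2^b\,\Phi(p_x,p_y)=\varepsilon\kappa(x,y)+\kappa(1-\varepsilon x,1-\varepsilon y). \tag{13}$$

Since $-\Phi$ is n.d., (F1) shows that

$$\Phi(p_x,p_y)-\Phi(p_x,p_0)-\Phi(p_0,p_y)+\Phi(p_0,p_0)$$

is p.d. As $\kappa$ is differentiable at $(1,1)$, this expression equals $2^{-b}\varepsilon\kappa(x,y)+o(\varepsilon)$ for fixed $x,y$. Hence $\kappa$ is p.d., and Prop. 8 gives every assertion except $b\ge0$.

To prove that one, we may now assume that $q\le3$ and that $u^{-sq_*}w(u)$ is completely monotone. In particular, $w$ extends holomorphically to $\operatorname{Re}u>0$. We claim that $(2+x+y)^{-b}$ is p.d. on $(0,\infty)$.

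Suppose that $q>0$, and give both points mass $1$. Fix finitely many $x_j>0$ and real numbers $d_j$. Applying the hypothesis to the densities $(z,x_j)$ shows that

$$k(z,z'):=\sum_{j,l}d_jd_l\,(z+z'+x_j+x_l)^{-b}\big(\kappa(z,z')+\kappa(x_j,x_l)\big)$$

is p.d. on $(0,\infty)$. It is holomorphic on $\mathcal O$. By Props. 6 and 7, $k(z,\bar z)\ge0$ whenever $\operatorname{Re}z>0$. Take $z=1+iT$ and divide by $\kappa(z,\bar z)=w(2)H(\arg z)^s$, which tends to infinity with $T$. The limit is $\sum_{j,l}d_jd_l(2+x_j+x_l)^{-b}\ge0$, as claimed.

Suppose that $q=0$. Use masses $1/\varepsilon$ and $1$, with densities $(\varepsilon,x)$. The resulting p.d. kernel is

$$(2+x+y)^{-b}\big(w(2\varepsilon)/\varepsilon+w(x+y)\big).$$

Here $w$ is positive and nonincreasing, so $w(2\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$. Dividing by this quantity proves the claim.

Finally, $(2+2x)(2+2y)<(2+x+y)^2$ for $x\ne y$. The $2\times2$ minors of $(2+x+y)^{-b}$ therefore force $b\ge0$. ∎

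### B. Jensen-Tsallis kernels and their powers

Up to constants, the valid kernels (1) include the Boolean ($q=r=0$), Jensen-Shannon ($q=r=s=1$) and linear ($q=r=2$, $s=1$) kernels of [5]. With $q=2$ and $r=1$, they also include the Bhattacharyya ($s=1/2$) and $\chi^2$ ($s=1$) kernels. For the two families of [5], the exact range is the same on every space with at least two letters.

**Corollary 10:** Suppose that $\mathcal X$ contains disjoint sets $A,B$ of finite positive measure. Then each of $\tilde\varphi_q$ and $\varphi_q$ is p.d. if and only if $q\le2$.

*Proof:* Sufficiency is part of Prop. 9. On the densities $x1_A$, the two kernels are positive multiples of $K_q$ and $h_q$, so Prop. 8 excludes $q>3$.

Let $2<q\le3$. Consider the probability measures that spread mass $x\in(0,1)$ uniformly on $A$ and mass $1-x$ uniformly on $B$. On these, both kernels are positive multiples of

$$k(x,y)=\nu(A)^{1-q}K_q(x,y)+\nu(B)^{1-q}K_q(1-x,1-y).$$

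If $k$ were p.d., the Cauchy-Schwarz inequality applied to second differences would give $(\partial_x^2k)^2\le k\,\partial_x^2\partial_y^2k$ on the diagonal. This is impossible, because

$$\partial_x^2K_q=q\big((x+y)^{q-2}-x^{q-2}\big)>0,\qquad \partial_x^2\partial_y^2K_q=q(q-2)(q-3)(x+y)^{q-4}\le0 .\qquad∎$$

The barrier at $q=2$ thus comes from the choice $r=q$. With $s=1$, lowering $r$ to $2$ moves the barrier to $q=3$, and no weight moves it further.

Prop. 9 shows that $\int K_q(f_1,f_2)^s\,d\nu$ is p.d. for all $s>0$ and $q\le2$. The exponent cannot in general be moved outside the integral. For counting measure on two points, the Gram matrix of $\tilde\varphi_q^{\,s}$ at $(1,0),(0,1),(1,1)$ has determinant $K_q(1,1)^{3s}(2^s-2)$, which is negative for $s<1$. Geometric averaging, however, preserves infinite divisibility.

**Corollary 11 (Geometric Jensen-Tsallis kernel):** Let $q\le2$, and let $\rho$ be a finite measure on $\mathcal X$. The kernel

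$$\exp\int\log K_q(f_1,f_2)\,d\rho$$

is infinitely divisible on the positive functions $f$ with $\log f\in L^1(\rho)$.

*Proof:* The function $K_q$ is nondecreasing in each variable. Hence $K_q(x,y)/K_q(1,1)$ lies between $\min\{x,y\}^q$ and $\max\{x,y\}^q$, and the integral is finite. By Prop. 5 and (F1), $-\log K_q$ is n.d. Integrate and apply (F1) again. ∎

### C. Hilbertian divergences

The Jensen-Shannon divergence is the mean relative entropy of two distributions to their midpoint. Its Tsallis analogue is, up to normalization, a family due to Taneja, whose triangle inequality was considered in [18].

**Definition 12 (Midpoint Tsallis divergence):** Let $q>0$. For probability densities $p_1,p_2$ with midpoint $\bar p$, let

$$J_q(p_1,p_2):=\tfrac12D_q(p_1\|\bar p)+\tfrac12D_q(p_2\|\bar p),\qquad D_q(p\|\bar p):=\frac{\int_{\bar p>0} p^q\,\bar p^{\,1-q}\,d\nu-1}{q-1}.$$

**Corollary 13:** On any space as in Cor. 10, $\sqrt{J_q}$ embeds isometrically in a Hilbert space if and only if $1\le q\le3$.

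*Proof:* Let $\Phi$ be the kernel (1) with $r=s=b=1$. Substituting (2) gives

$$J_q=2^{q-1}\big(h_q(1,1)-\Phi\big).$$

If $1\le q\le3$, Prop. 9 shows that $J_q$ is n.d., and (F2) gives the embedding.

Conversely, an embedding makes $-\Phi$ n.d. Here $\kappa$ is homogeneous of degree one. Hence (13) holds for the measures that spread masses $\varepsilon x$ and $1-\varepsilon x$ uniformly on $A$ and $B$. The argument following (13) shows that $\kappa$ is p.d. By Prop. 8, $q\le3$ and $1\le q_*$. ∎

## VI. CONCLUSION

For $0\le q\le2$, the scalar kernel behind the weighted Jensen-Tsallis kernels is infinitely divisible. After its degree of homogeneity is capped at two, it remains so up to $q=3$. Together with the obstructions found at complex arguments, this gives the exact set of parameters for which the power family (1) is p.d. on every measure space.

For general weights in the sense of Def. 2, the classification is complete when $q\le2$ or $q>3$. When $2<q\le3$ and the weight is not a power, we have proved only that condition (12) is sufficient.

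## REFERENCES

[1] B. Schölkopf and A. J. Smola, *Learning with Kernels*. MIT Press, 2002.

[2] B. Fuglede, "Spirals in Hilbert space: With an application in information theory," *Expo. Math.*, vol. 23, pp. 23–45, 2005.

[3] M. Hein and O. Bousquet, "Hilbertian metrics and positive definite kernels on probability measures," in *Proc. AISTATS*, 2005, pp. 136–143.

[4] M. Cuturi, K. Fukumizu, and J.-P. Vert, "Semigroup kernels on measures," *J. Mach. Learn. Res.*, vol. 6, pp. 1169–1198, 2005.

[5] A. F. T. Martins, P. M. Q. Aguiar, and M. A. T. Figueiredo, "Tsallis kernels on measures," in *Proc. IEEE Information Theory Workshop*, 2008.

[6] A. F. T. Martins, N. A. Smith, E. P. Xing, P. M. Q. Aguiar, and M. A. T. Figueiredo, "Nonextensive information theoretic kernels on measures," *J. Mach. Learn. Res.*, vol. 10, pp. 935–975, 2009.

[7] J. Briët and P. Harremoës, "Properties of classical and quantum Jensen-Shannon divergence," *Phys. Rev. A*, vol. 79, 052311, 2009.

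[8] D. Ghoshdastidar, A. P. Adsul, and A. Dukkipati, "Learning with Jensen-Tsallis kernels," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, pp. 2108–2119, 2016.

[9] R. Bhatia and T. Jain, "Positivity properties of the matrix $[(i+j)^{i+j}]$," arXiv:1803.04174.

[10] T. Zhang, "Metric properties: From $S$-divergence to quantum Jensen divergence," arXiv:2602.08164, 2026.

[11] R. Bhatia and H. Kosaki, "Mean matrices and infinite divisibility," *Linear Algebra Appl.*, vol. 424, pp. 36–54, 2007.

[12] C. Ma, "Why is isotropy so prevalent in spatial statistics?" *Proc. Amer. Math. Soc.*, vol. 135, pp. 865–871, 2007.

[13] E. Porcu and R. L. Schilling, "From Schoenberg to Pick-Nevanlinna: Toward a complete picture of the variogram class," *Bernoulli*, vol. 17, pp. 441–455, 2011.

[14] E. Calabi, "Isometric imbedding of complex manifolds," *Ann. of Math.*, vol. 58, pp. 1–23, 1953.

[15] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. Springer, 1984.

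[16] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941.

[17] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.*, vol. 28, pp. 161–170, 1928.

[18] G. A. T. F. da Costa and I. J. Taneja, "Generalized symmetric divergence measures and metric spaces," arXiv:1105.2707, 2011.
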